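# Measuring Acyclicity Notions on Random Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclicity notions for existential rules are compared by inclusion, which does not tell how much a generalization gains. We compare them by probability, drawing about $cn$ rules from a fixed finite set of constant-free shapes, over $n$ predicates of each arity. First, below an explicit density $c^*$, the probability that the skolem chase halts on all facts converges to a rational function of $c$. In this range, with probability tending to 1, an error-free polynomial test decides termination and, for single-piece heads, the skolem, restricted and core chase terminate on the same rule sets. Under a checkable condition on the shapes, $c^*$ is the exact threshold for the skolem chase. Second, we measure known notions. Adding unifiers to dependency-based weak-acyclicity gains nothing asymptotically below the threshold for acyclic dependencies, but can gain almost everything above it. For the normal form of $\mathcal{ELI}$, the proportion of terminating sets that are model-faithful acyclic vanishes as $c$ approaches $c^*$.

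## 1 INTRODUCTION

Existential rules describe ontologies by implications whose conclusions may mention unknown individuals. The chase applies these rules to the data until saturation. Whether it halts on all data is undecidable [8], which has led to a long series of sufficient conditions called acyclicity notions. Baget, Garreau, Mugnier and Rocher [2] arranged many of them in a grid. A position-based property $Y$ is extended to $Y^D$, which takes rule dependencies into account, and then to $Y^U$, which also uses unifiers.

They compare the sizes of these two jumps by an injection from the rule sets gained by the first into those gained by the second. Between countably infinite collections, an injection says little about size. This suggests a question that seems not to have been asked: *how likely is a set of rules to satisfy each notion, and how likely is it to terminate at all?* We study it for large random sets of constant-free rules, built from finitely many shapes, with $c$ rules per predicate of a given arity on average.

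**Paper contributions.** We obtain limit laws for termination itself and for the notions that approximate it. No linearity or guardedness is assumed.

*1. Termination.* A finite automaton built from the shapes determines a density $c^*$. For $c<c^*$, the probability of skolem termination converges to a rational function of $c$. For single-piece heads, the restricted and core chase then almost surely agree with the skolem chase (Theorem 1). If the shapes are *renewing*, a checkable condition, the probability tends to 0 for all $c\ge c^*$ (Theorem 2). In both cases an error-free polynomial test almost surely decides skolem termination (Theorem 3). Outside these cases the limit is uncomputable in general (Proposition 6).

*2. Acyclicity notions.* The jump from $wa^D$ to $wa^U$, where $wa$ is weak-acyclicity, has limit probability 0 as long as dependencies are acyclic with positive limit probability. At higher densities it can have limit probability 1 (Theorem 4). For the normal form of $\mathcal{ELI}$ we give closed formulas (Theorem 5). They show that, near the threshold, even model-faithful acyclicity misses almost all terminating sets.

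Sections 4 and 5 treat these two points in turn. The longer proofs are in the appendix.

## 2 PRELIMINARIES

A *rule* $B\to H$ has a non-empty body $B$ and a non-empty head $H$, made of constant-free atoms of positive arity. Variables common to $B$ and $H$ form the *frontier*. The other variables of $H$ are *existential*. A head is *single-piece* if its atoms form a connected graph when those sharing an existential variable are joined.

The *skolem chase* replaces each existential variable $z$ by a term $f_z(\vec x)$, where $\vec x$ is the frontier, and applies the rules exhaustively. For a chase variant $C$, a rule set is *$C$-finite* if the $C$-chase halts on every finite set of facts. We have skolem-finite $\subseteq$ restricted-finite $\subseteq$ core-finite (see [2]). The core chase halts iff there is a finite universal model, that is, a finite model with a homomorphism into every model [6].

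The *critical instance* $I^*$ contains $p(*,\dots,*)$ for each predicate $p$. The *critical chase* is the result of the skolem chase on $I^*$. A rule set is skolem-finite iff its critical chase is finite [15]. Terms other than $*$ are called *proper*, as are atoms that contain one.

**Definition 1 (Random rule set).** A *shape* is a rule whose atoms are listed in order and whose predicates are left blank. Its atoms are called *slots*. A *profile* $S$ is a finite set of shapes $s$ with weights $w_s>0$ summing to 1. Let $k$ be its largest arity, and take $n$ predicates of each arity $1,\dots,k$. For $c>0$, the set $\mathcal R_n(c)$ consists of a Poisson($cn$) number of independent rules. Each has shape $s$ with probability $w_s$, and each slot receives an independent uniform predicate of its arity. Repeated rules are kept as distinct copies.

Throughout, $S$ and $c$ are fixed and $n\to\infty$. *Almost surely* (a.a.s.) means with probability tending to 1.

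**Example 1 ($\mathcal{ELI}$ profile).** Give weight $1/5$ to each of the following shapes, where the predicate names are placeholders:

- $s_1: A(x)\to B(x)$
- $s_2: A(x),B(x)\to C(x)$
- $s_3: A(x)\to r(x,z),B(z)$
- $s_4: r(x,y),B(y)\to A(x)$
- $s_5: r(x,y),A(x)\to B(y)$

All heads are single-piece. For this profile we write $t=c/5$.

## 3 KNOWN ACYCLICITY NOTIONS

### 3.1 Positions and dependencies

The position graphs of [2] have a node for each position of each atom in a rule. Within a rule, an edge leads from each body position of a frontier variable to each head position holding that variable or an existential one. A *transition edge* leads from a head position to a body position with the same predicate and index. The graph $PG^F$ has all transition edges. *Weak-acyclicity* ($wa$) [7] holds iff no cycle of $PG^F$ contains an existential position.

A *piece-unifier* of $R'$ with $R$ unifies a non-empty part of the body of $R'$ with a part of the head of a renamed copy of $R$. It may identify an existential variable of $R$ only with variables of $R'$ that do not occur in the rest of the body. We say that $R'$ *depends* on $R$ if there is a piece-unifier. (We omit the two further filters of [2], atom erasing and usefulness.) This defines the graph of rule dependencies, GRD, and $aGRD$ means that this graph is acyclic [1].

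The graph $PG^D$ keeps a transition edge from $R$ to $R'$ if the GRD has a non-empty path from $R$ to $R'$. The graph $PG^U$ also requires a piece-unifier with an *agglomerated* version of $R$, in which existential variables involved in earlier piece-unifiers have become frontier variables. We need only three consequences of its definition [2, Definitions 2 and 3].

- **(U1)** $PG^U\subseteq PG^D$.
- **(U2)** If a piece-unifier unifies a body atom $b$ with a head atom $h$, the transition edges from $h$ to $b$ are in $PG^U$.
- **(U3)** If $R$ has a single existential variable and no piece-unifier with $R$ involves it, no edge of $PG^U$ leaves its positions.

The properties $wa^D$ and $wa^U$ forbid cycles through existential positions in $PG^D$ and $PG^U$ respectively.

### 3.2 Model-based notions

A rule set is $mfa_m$ if no function symbol occurs more than $m$ times on a branch of a term of its critical chase. Thus $mfa_1$ is *model-faithful acyclicity* ($mfa$) [5], which sits at the top of the grid of [2]. A set is skolem-finite iff it is $mfa_m$ for some $m$.

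### 3.3 Comparing the notions

These notions and later ones, such as [10, 12], have been compared by inclusion, complexity and expressive power, and by experiments on ontologies [5, 12]. Exact decision procedures exist for linear and guarded rules [4, 14]. Our automaton adapts the equality types used there. We know of no limit law for chase termination.

Outside this field, generic decidability is known for the halting problem of one-way-tape Turing machines [9], and phase transitions have been studied for random logic programs [17]. For a sparse random digraph, the probability of acyclicity is governed by Poisson counts of cycles (see [16]). We use that method, together with standard branching-process estimates [11, 13]. The additional difficulty is that the predicate graph may have a giant component while the chase still halts, and that rule bodies join atoms derived along different paths.

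## 4 THE PROBABILITY OF TERMINATION

We first count the simplest cyclic configurations of rules and determine which of them diverge. We then show that, below $c^*$, nothing else causes divergence.

**Definition 2 (Link, walk, ring).** A *link* $a=(s,b,h)$ is a shape with a chosen body slot, its *entry*, and a chosen head slot, its *exit*. Its weight is $w_s$. A *word* is a sequence of links in which each exit has the arity of the next entry. Its weight $w(u)$ is the product of the weights of its links. A non-empty word $u$ is *circular* if $uu$ is a word.

A *walk* is a sequence of rules, each with an entry and an exit, such that each exit has the predicate of the next entry. It spells a word. A *ring* is a closed walk through distinct rules in which no other two slots have the same predicate. Rings are taken up to rotation.

For a set $U$ of circular words closed under rotation, put
$$P_U(c)=\exp\Big(-\sum_{u\in U}\frac{c^{|u|}\,w(u)}{|u|}\Big),$$
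with value 0 if the series diverges.

**Proposition 1.** *The probability that $\mathcal R_n(c)$ has no ring with word in $U$ tends to $P_U(c)$.*

A link *applies* to a tuple $\vec v$ if some substitution maps its entry to $\vec v$ and all variables of its other body slots to $*$. It *accepts* $\vec v$ if, in addition, some frontier variable is mapped to a proper term. The *output* is the image of the exit, with new proper symbols for the existential variables.

The *pattern* of a tuple records its equalities and the positions of $*$. The pattern of the output depends only on the link and the pattern of the input. It is unchanged if skolem terms are used as the new symbols, since these differ from each other and from their arguments.

**Definition 3 (Propagation automaton).** The states are the patterns of arity at most $k$ with a proper position. There is a transition $q\xrightarrow{a}q'$ if $a$ accepts $q$ and the output has pattern $q'$. Let $\mathbf M_{qq'}$ be the total weight of the transitions from $q$ to $q'$, let $\rho$ be the spectral radius of $\mathbf M$, and put $c^*=1/\rho\in(0,\infty]$. Let $L_{\rm aut}$ be the set of words labelling paths.

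A closed path is *renewing* if no proper term of its initial tuple occurs in its final tuple. The profile is *renewing* if some strongly connected component (s.c.c.) of spectral radius $\rho$ contains a renewing closed path.

Extend a circular word $a_1\dots a_\ell$ periodically to $(a_j)_{j\in\mathbb Z}$. We define a tuple $\tau_j$ by *tracing* each exit position of $a_j$. Let $x$ be the variable at that position.

- If $x$ is existential, the value is the symbol $\langle j,x\rangle$, *born* at time $j$.
- If $x$ occurs in the entry, the trace moves to its first position there and continues with the exit of $a_{j-1}$.
- Otherwise the value is $*$.

A trace that never ends also gives $*$.

**Definition 4 (Dangerous word).** A circular word is *dangerous* if $a_j$ accepts $\tau_{j-1}$ for all $j$. The set of dangerous words is denoted by $\Delta$. A closed walk is dangerous if its word is.

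**Example 2.** In the $\mathcal{ELI}$ profile, let $d$ be the link of $s_1$. Let $e$ and $g$ be the links of $s_3$ with unary and binary exit. Only $d,e,g$ accept a proper unary tuple. Then $g$ outputs two proper terms, and no link accepts such a pair. Every transition from a binary state leads to the unary state, so all closed paths are labelled over $\{d,e\}$. Hence $c^*=5/2$. The loop $e$ is renewing, and $\Delta$ consists of the words over $\{d,e\}$ that contain $e$.

**Proposition 2.** *The set $\Delta$ is a regular subset of $L_{\rm aut}$, closed under rotation, and $u\in\Delta$ iff $u^m\in\Delta$ for any $m\ge1$. The label of a renewing closed path is dangerous.*

**Proposition 3.** *A rule set with a dangerous closed walk is not skolem-finite. A ring that is not dangerous is $mfa_{k+1}$.*

We now describe the part of a rule set that propagation can reach from a predicate.

**Definition 5 (Exploration, sparse set).** Let $L$ be a set of words that contains the empty word $\varepsilon$ and is closed under taking factors. The *$L$-exploration* from a predicate $p$ starts with $p$ as the only *seen* predicate.

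- To *open* a predicate is to reveal, one at a time, the unrevealed rules having it in their body. The first body slot holding it is the *entry* of such a rule. The other slots are inspected in order. A slot is a *collision* if its predicate is already seen. Otherwise that predicate becomes seen.
- A *sweep* queues every seen, unopened predicate with label $\varepsilon$, and then opens queued predicates until none is left. When opening a predicate with label $u$ reveals a rule, each head slot that is not a collision forms a link $a$ with the entry. Its predicate is queued with label $ua$ if $ua\in L$.

The exploration consists of three sweeps. A rule set is *$L$-sparse* if no exploration meets more than one collision.

Call $L$ *thin at $c$* if, for some $m\ge1$, its words of length $m$ have total weight less than $c^{-m}$. For $L_{\rm aut}$ this weight is at most the sum of the entries of $\mathbf M^m$. So $L_{\rm aut}$ is thin at every $c<c^*$.

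**Proposition 4.** *If $L$ is thin at $c$, then $\mathcal R_n(c)$ is a.a.s. $L$-sparse.*

**Proposition 5.** *Let $\mathcal R$ be $L_{\rm aut}$-sparse.*

1. *For each $m\ge1$, $\mathcal R$ is $mfa_m$ iff all its rings are.*
2. *If all heads are single-piece and $\mathcal R$ has a dangerous ring, then $\mathcal R$ is not core-finite.*

**Theorem 1 (Limit law).** *For every profile and every $c<c^*$, the following are a.a.s. equivalent for $\mathcal R_n(c)$:*

1. *it has no dangerous ring;*
2. *it is $mfa_{k+1}$;*
3. *it is skolem-finite.*

*If all heads are single-piece, they are a.a.s. also equivalent to being restricted-finite and to being core-finite. Their probability tends to $P_\Delta(c)$, which on $(0,c^*)$ is a positive rational function of $c$.*

*Proof:* By Proposition 4 we may assume $L_{\rm aut}$-sparseness. Propositions 3 and 5(1) give $1\Rightarrow2\Rightarrow3\Rightarrow1$. Proposition 5(2) and the inclusions between chase variants give the other equivalences. The limit comes from Proposition 1. It is positive because $\Delta\subseteq L_{\rm aut}$ and $c\rho<1$.

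Berstel and Reutenauer [3] proved the following. If a regular language $U$ is closed under rotation, and $u\in U\Leftrightarrow u^m\in U$ for all $m\geq1$, then its generalized zeta function $\exp\sum_{u\in U}u/|u|$ is a rational series in commuting letters. By Proposition 2 this applies to $\Delta$. Replacing each link by $c$ times its weight yields $1/P_\Delta(c)$. $\square$

**Theorem 2 (Threshold).** *If the profile is renewing, then $P_\Delta(c)\to0$ as $c\uparrow c^*$. For every $c\ge c^*$, the set $\mathcal R_n(c)$ a.a.s. has a dangerous ring, and so is not skolem-finite.*

*Proof:* Let $v$ label a renewing closed path at a state $q$, in an s.c.c. of spectral radius $\rho$. For every closed path $v'$ at $q$, the path $vv'$ is renewing, hence dangerous. The automaton is deterministic, so distinct paths have distinct labels. The series defining $P_\Delta(c)$ is therefore at least
$$c^{|v|}w(v)\sum_{\ell}\frac{c^\ell(\mathbf M^\ell)_{qq}}{|v|+\ell}.$$
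By the Perron–Frobenius theorem, $\rho^{-\ell}(\mathbf M^\ell)_{qq}$ has a positive limit along the multiples of the period. The series thus diverges for $c\ge c^*$. Monotone convergence and Propositions 1 and 3 conclude. $\square$

**Example 3 (Renewing profiles).** Suppose $k\ge2$ and $S$ contains all shapes with two body atoms and one head atom of arity at most $k$, and possibly others. The body $(x_1,\dots,x_r),(y)$ leads from any state of arity $r$ to any state. Indeed, the head can use an $x_i$ holding a proper term, $y$ for $*$, and existential variables for the remaining terms. The automaton is thus strongly connected. The shapes $(x),(y)\to(x,z)$ and $(x_1,x_2),(y)\to(x_2)$ give a renewing closed path. So $S$ is renewing, whatever its weights.

**Theorem 3 (Generic decidability).** *For each profile there is a polynomial-time algorithm that answers "yes", "no" or "unknown" to the question whether a rule set with these shapes is skolem-finite, and is never wrong. On $\mathcal R_n(c)$ it a.a.s. answers "yes" or "no" if $c<c^*$, and for every $c$ if the profile is renewing.*

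*Proof:* Answer "no" if there is a dangerous closed walk. Since $\Delta$ is regular, this is a reachability test in the product of the predicate graph with a fixed automaton. Otherwise answer "yes" if the set is $L_{\rm aut}$-sparse, and "unknown" if it is not. Propositions 3 and 5(1) give correctness. Proposition 4 and Theorem 2 give the probability. $\square$

No computable formula covers all profiles and all densities:

**Proposition 6.** *From a rule set $\mathcal R_0$ one can compute a profile and a density for which the probability of being skolem-finite tends to 1 if $\mathcal R_0$ is skolem-finite, and to 0 otherwise. By [8], the limit is therefore uncomputable.*

## 5 MEASURING THE ACYCLICITY NOTIONS

Two further languages play the role of $L_{\rm aut}$.

- $L_{\rm pos}$ contains the words along which $PG^F$ has a path, passing through the entry and exit of each link in turn.
- $L_{\rm dep}$ contains the words in which each entry after the first has a piece-unifier with the preceding exit, when these two slots alone are given the same predicate.

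Let $\mathbf N_{aa'}$ be the weight of $a'$ if $aa'\in L_{\rm dep}$, and 0 otherwise. Let $c_{\rm dep}$ be the inverse of the spectral radius of $\mathbf N$. Then $L_{\rm dep}$ is thin below $c_{\rm dep}$. For a property $Y$, let $U_Y$ be the set of words of the rings that, taken alone, violate $Y$.

**Proposition 7.** *For $Y\in\{wa,aGRD,wa^D,mfa\}$, the probability that $\mathcal R_n(c)$ satisfies $Y$ has upper limit at most $P_{U_Y}(c)$. It converges to $P_{U_Y}(c)$ in the following cases:*

- *for $wa$, if $L_{\rm pos}$ is thin at $c$;*
- *for $aGRD$ and $wa^D$, if $c<c_{\rm dep}$;*
- *for $mfa$, if $c<c^*$.*

*Moreover, if $c<c_{\rm dep}$, then a.a.s. every s.c.c. of the GRD that contains a cycle is a ring.*

The series for $aGRD$ is $\sum_\ell c^\ell\,{\rm tr}(\mathbf N^\ell)/\ell$. So $aGRD$ has limit probability $\det(I-c\mathbf N)>0$ below $c_{\rm dep}$, and 0 from $c_{\rm dep}$ on. Unifiers can make a measurable difference only from that point on.

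**Theorem 4 (The jump from $D$ to $U$).** *For every profile and every $c<c_{\rm dep}$, a.a.s. $PG^D$ and $PG^U$ have the same cycles, so that $wa^D$ and $wa^U$ agree. There are also a profile and a density for which $\mathcal R_n(c)$ is always $wa^U$ and a.a.s. not $wa^D$.*

*Proof:* A cycle of $PG^D$ stays in an s.c.c. of the GRD that contains a cycle. By Proposition 7 we may assume that this s.c.c. is a ring. Inside a ring, transition edges lead only from an exit to the next entry. These two atoms have a piece-unifier, since the ring is a cycle of the GRD. Now (U1) and (U2) give the first claim.

For the second claim, take $c=6$ and equal weights on the shapes
$$A(x)\to B(x),\qquad A(x)\to B(x),r(x,z),\qquad r(x,y),D(y,y,y),F(x)\to E(y).$$
A piece-unifier involving $z$ would identify it with $y$, which also occurs in the ternary atom. No head has a ternary atom, so this is impossible. By (U3), $wa^U$ always holds.

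Rules of the first shape form a random digraph of mean degree 2. It a.a.s. has an s.c.c. $\Gamma$ with at least $\eta n$ vertices, for a constant $\eta>0$ [13]. Given $\Gamma$, each binary predicate $r$ independently has probability at least $(1-e^{-2\eta^2})^2$ of occurring in a rule of the second shape and in a rule of the third, with $A,B,F,E\in\Gamma$. So a.a.s. some $r$ does. Paths from $B$ to $F$ and from $E$ to $A$ place both rules in one s.c.c. of the GRD. Then $PG^D$ has a cycle through $A$, the position of $z$, and $E$. $\square$

**Theorem 5 (The $\mathcal{ELI}$ profile).** *With $t=c/5$, the limit probabilities are as follows.*

| Property | Limit | Range | Beyond the range |
|---|---|---|---|
| $aGRD$ | $1-6t+3t^2$ | $t<1-\sqrt6/3\approx0.184$ | 0 |
| $wa$ | $\dfrac{1-4t-2t^2}{1-3t-t^2}$ | $t<\sqrt6/2-1\approx0.225$ | 0 |
| $wa^D$, $wa^U$ | $\dfrac{1-4t+t^2}{1-3t}$ | $t<1-\sqrt6/3$ | not determined |
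| $mfa$ | $\dfrac{1-2t}{1-t}\exp\Big(\dfrac{-t^2}{1-2t}\Big)$ | $t<1/2$ | 0 |
| skolem-finite | $\dfrac{1-2t}{1-t}$ | $t<1/2$ | 0 |
| restricted-finite, core-finite | $\dfrac{1-2t}{1-t}$ | $t<1/2$ | not determined |

For $0<t<1-\sqrt6/3$, the jump from $wa$ to $wa^D$ thus has positive limit probability, while the next jump has none.

Conditionally on termination, the probability of $mfa$ tends to $\exp(-t^2/(1-2t))$. This is about 13% at $t=0.45$, and it vanishes as $t\uparrow1/2$. Every notion contained in $mfa$ suffers at least the same loss. By Theorem 1, $mfa_3$ asymptotically loses nothing.

## 6 CONCLUSION

Below an explicit density, skolem termination of random rule sets is almost surely a property of rings, and its probability converges to the inverse of a zeta function. This gives a numerical scale on which acyclicity notions can be compared with each other and with termination itself.

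We have not determined the behaviour of the restricted and core chase above $c^*$, where adding rules may restore termination. Nor have we measured the further refinement $Y^{U+}$ of [2] or its extension to negation. Our predicates are drawn uniformly, and models with the skewed frequencies of real ontologies remain to be studied.

## REFERENCES

[1] J.-F. Baget. Improving the forward chaining algorithm for conceptual graphs rules. *KR*, 2004.

[2] J.-F. Baget, F. Garreau, M.-L. Mugnier, S. Rocher. Extending acyclicity notions for existential rules. *ECAI*, 2014. Long version: arXiv:1407.6885.

[3] J. Berstel, C. Reutenauer. Zeta functions of formal languages. *Trans. Amer. Math. Soc.* 321, 533–546, 1990.

[4] M. Calautti, G. Gottlob, A. Pieris. Chase termination for guarded existential rules. *PODS*, 2015.

[5] B. Cuenca Grau, I. Horrocks, M. Krötzsch, C. Kupke, D. Magka, B. Motik, Z. Wang. Acyclicity notions for existential rules and their application to query answering in ontologies. *JAIR* 47, 2013.

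[6] A. Deutsch, A. Nash, J. Remmel. The chase revisited. *PODS*, 2008.

[7] R. Fagin, P. Kolaitis, R. Miller, L. Popa. Data exchange: semantics and query answering. *Theor. Comput. Sci.* 336, 2005.

[8] T. Gogacz, J. Marcinkowski. All-instances termination of chase is undecidable. *ICALP*, 2014.

[9] J. D. Hamkins, A. Miasnikov. The halting problem is decidable on a set of asymptotic probability one. *Notre Dame J. Formal Logic* 47, 2006.

[10] P. Hanisch, M. Krötzsch. Chase termination beyond polynomial time. arXiv:2403.16712, 2024.

[11] S. Janson, T. Łuczak, A. Ruciński. *Random Graphs*. Wiley, 2000.

[12] A. Karimi, H. Zhang, J.-H. You. Restricted chase termination for existential rules: a hierarchical approach and experimentation. *TPLP* 21, 2021.

[13] R. M. Karp. The transitive closure of a random digraph. *Random Struct. Algorithms* 1, 1990.

[14] M. Leclère, M.-L. Mugnier, M. Thomazo, F. Ulliana. A single approach to decide chase termination on linear existential rules. *ICDT*, 2019.

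[15] B. Marnette. Generalized schema-mappings: from termination to tractability. *PODS*, 2009.

[16] D. Ralaivaosaona, V. Rasendrahasina, S. Wagner. On the probability that a random digraph is acyclic. *AofA*, 2020.

[17] Y. Zhao, F. Lin. Answer set programming phase transition: a study on randomly generated programs. *ICLP*, 2003.

## Appendix

**Preliminary definitions.** The *incidence graph* of a rule set has its rules and predicates as vertices, and one edge per slot. Edges are directed from body predicates to rules and from rules to head predicates. The set is *unicyclic* if the underlying undirected multigraph has at most one cycle.

If a unicyclic set has a closed walk, its unique cycle is directed. That cycle is a ring, since any further coincidence between its slots would create a second cycle. Every closed walk then goes around this ring.

An application of a rule is *active* if it maps some frontier variable to a proper term. We write $cl(X)$ for the closure of $I^*\cup X$ under active applications.

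### Proof of Proposition 1

The expected number of ordered $\ell$-tuples of distinct rules is $(cn)^\ell$. Fix a circular word $u$ of length $\ell$. A tuple has the shapes of $u$ with probability $w(u)$, and then the $\ell$ required equalities with probability $n^{-\ell}$. Further equalities have conditional probability $O(1/n)$. Each ring has $\ell$ starting points. So the expected number of rings of length $\ell$ with word in $U$ is at most
$$\lambda_\ell=\sum_{u\in U,\ |u|=\ell}c^\ell w(u)/\ell,$$
and it tends to $\lambda_\ell$.

Consider the factorial moments of the number of such rings of length at most $m$. Tuples of rings with no common rule contribute the corresponding power of $\lambda_1+\dots+\lambda_m$ in the limit. A fixed connected configuration with $\gamma$ independent cycles occurs $O(n^{1-\gamma})$ times in expectation. Distinct rings with a common rule have $\gamma\ge2$, so they contribute $O(1/n)$. By the method of moments [11], the count is asymptotically Poisson with mean $\lambda_1+\dots+\lambda_m$.

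Let $m\to\infty$. If the series diverges, we are done. Otherwise, longer rings occur with probability at most $\sum_{\ell>m}\lambda_\ell$, which tends to 0. $\square$

### Proof of Proposition 2

Let $u$ be circular of length $\ell$. The next move of a trace depends only on its position and on the time modulo $\ell$. So a trace that makes $k\ell$ moves never ends. This has two consequences.

- **(T1)** Every symbol of $\tau_j$ is born after time $j-k\ell$.
- **(T2)** Apply $a_{i+1},\dots,a_j$ in turn to a tuple $\vec v$, where $j-i\ge k\ell$, naming the new symbols as in $\tau$. The result agrees with $\tau_j$, except where it holds a proper term of $\vec v$.

For (T2), a trace ending after time $i$ gives the same value in both tuples. A trace reaching time $i$ gives $*$ in $\tau_j$ and an entry of $\vec v$ in the result.

We claim that $u$ is dangerous iff it labels a closed path at some state $q$ and $u^k$ is renewing at $q$. If $u$ is dangerous, the output of $a_j$ on $\tau_{j-1}$ is $\tau_j$. Take for $q$ the pattern of $\tau_0$ and use (T1). Conversely, read $u^{k+1}$ from $q$. By (T2), the tuples from time $k\ell$ on are the $\tau_j$. Hence $\ell$ consecutive links accept their $\tau_{j-1}$, and by periodicity all do.

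The claim gives $\Delta\subseteq L_{\rm aut}$ and the statement on renewing paths. Let $\sigma_u$ be the partial map sending an exit position of the last link to the entry position of the first link reached by its trace. Then $u^k$ is renewing at $q$ iff $\sigma_u^k$ is undefined on the proper positions of $q$. So membership in $\Delta$ depends only on $\sigma_u$ and on the action of $u$ on states. These data compose under concatenation and take finitely many values, so $\Delta$ is regular.

Finally, being dangerous depends only on the sequence $(a_j)$ up to shift. This gives the closure properties. $\square$

### Proof of Proposition 3

Take a dangerous closed walk of length $\ell$ starting at $p$. Chase $I^*\cup\{p(\tau_0)\}$, with the symbols of $\tau_0$ as constants. The walk can be followed forever, with each $\langle j,z\rangle$, $j\ge1$, realized by a skolem term. Since $a_j$ accepts $\tau_{j-1}$, this term has a symbol of $\tau_{j-1}$ as an argument. By (T1) that symbol is born at time $j-k\ell$ or later. Depths are therefore unbounded.

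Now consider the critical chase of a ring of length $\ell$. A body predicate other than an entry occurs in no head, so it holds only of the critical tuple. An entry predicate is produced only by the preceding exit. Each application thus ends a *run*: a sequence of consecutive links, each applied to the previous output, starting from a critical tuple.

Suppose that a symbol $f$ occurs $k+2$ times on a branch of a term. Follow that branch backwards through a run producing the term. The subterms with top symbol $f$ are created at times $j_1<\dots<j_{k+2}$, all congruent modulo $\ell$. Each step in $(j_1,j_{k+2}]$ copies or extends a proper subterm on the branch, so it accepts its input. The last $\ell$ of these steps have inputs at times at least $j_1+k\ell$. By (T2), these inputs have the patterns of the corresponding $\tau_j$. The ring is therefore dangerous. $\square$

### Proof of Proposition 4

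The numbers of copies of the possible rules are independent Poisson variables. We may therefore generate rules during the exploration. On opening $p'$, generate a Poisson($cw_s$) number of *candidates* for each shape $s$ and each body slot $b$ of the right arity. A candidate has $p'$ in $b$, and independent uniform *draws* in its other slots. Discard it if its body contains a previously opened predicate, or contains $p'$ before $b$. The remaining candidates have the law of the revealed rules.

Choose $m$ as in the definition of thinness. The candidates descending from one initially queued predicate embed in the following branching tree, which does not depend on $n$. A node labelled $u$ has Poisson($cw_s$) candidates for every pair $(s,b)$. Each candidate has a child labelled $ua$ for every link $a=(s,b,h)$ with $ua\in L$. Labels are reset to $\varepsilon$ every $m$ levels, which only enlarges the tree because $L$ is closed under factors.

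This tree consists of independent, identically distributed blocks of depth $m$. Let $Y$ be the number of depth-$m$ nodes of a block, and $Z$ the number of slots in its candidates. Thinness gives $\mathbb E Y<1$. Both variables have all exponential moments, as they are bounded by finitely iterated compound Poisson variables.

The tree has more than $J$ blocks only if $Y_1+\dots+Y_J\ge J$. By Chernoff's bound, this event and the event $Z_1+\dots+Z_J>KJ$ have probability exponentially small in $J$, for a large constant $K$. So the tree contains $O(\log n)$ slots, except with probability $n^{-3}$.

Hence, except with probability $o(n^{-2})$, the three sweeps start from $1$, $O(\log n)$ and $O(\log^2n)$ predicates, and make at most $T=O(\log^3n)$ draws in total. Each of the first $T$ draws repeats $p$ or an earlier draw with conditional probability at most $T/n$. There are no more collisions than repeats, and two repeats have probability at most $T^4/n^2$. A union bound over the $kn$ starting predicates concludes. $\square$

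### Proof of Proposition 5

We use two lemmas. In an $L$-sparse set, the second or third sweep from $p$ has no collision. Fix such a sweep. Call *old* the predicates seen and the rules revealed before it. Let $E$ be the set of rules revealed by its end, and call the other rules of $E$ *new*. From now on, "opened" means opened by the end of this sweep.

Each collision adds one independent cycle to the incidence graph, so $E$ is unicyclic. The following facts are immediate from Definition 5.

- Rules with $p$ in their body are old. Predicates of old rules are old. Old predicates are opened.
- Every rule with an opened body predicate is in $E$.
- The entry is the only body slot of a new rule whose predicate is opened. If that predicate is old, its label is $\varepsilon$.
- A predicate that is not old occurs in at most one head slot of $E$.

**Lemma 1 (Confinement).**

1. *A walk that starts at an old predicate and has its word in $L$ uses only rules of $E$.*
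2. *If $L=L_{\rm aut}$ and all predicates of $X$ are old, then $cl(X)$ uses only rules of $E$. This holds with skolem terms and with fresh nulls.*
3. *If $L=L_{\rm dep}$, every rule reachable in the GRD from an old rule is in $E$.*

*Proof:* (1) We show by induction that each predicate on the walk is opened, and is either old or labelled by a suffix of the word read so far. The next rule is then in $E$. If it is old, so is its exit predicate. If it is new, the walk uses its entry. The extended label is a factor of the word, hence in $L$, and the exit predicate is opened with this label.

(2) We show by induction that each proper atom has an opened predicate. Moreover, this predicate is either old, or its label is spelled by an automaton path ending in the pattern of the atom.

An active application uses a proper atom, so its rule is in $E$. An old rule produces only old predicates. For a new rule, all body atoms other than the entry are matched to critical atoms. Each proper head atom then results from a transition of the automaton. So the extended label is in $L_{\rm aut}$, and the predicate is opened with this label.

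(3) We show by induction that each reachable rule is in $E$ and has all its head predicates opened. This holds for old rules. Suppose that it holds for $R$ and that $R'$ depends on $R$. Then $R'\in E$, and we may assume that $R'$ is new. Its entry is the only body slot that can share a predicate with the head of $R$.

If this predicate is old, its label is $\varepsilon$, and every single link is in $L_{\rm dep}$. Otherwise it occurs in just one head slot of $R$, which is the exit of the last link of its label. The piece-unifier then unifies exactly these two atoms. In both cases, every extension of the label through $R'$ is in $L_{\rm dep}$. $\square$

Call a term *$m$-deep* if some function symbol occurs more than $m$ times on one of its branches. For a rule $R_0$, let $X_{R_0}$ be the head produced by mapping all body variables to $*$.

**Lemma 2 (Collapse).** *Suppose that the critical chase of $\mathcal R$ has an $m$-deep term, where $m\ge1$.*

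1. *For some rule $R_0$, the set $cl(X_{R_0})$ has an $m$-deep term.*
2. *If $\mathcal R$ is unicyclic, it has a ring that is not $mfa_m$.*

*Proof:* Fix the branch and the repeated symbol $f$.

(1) The lowest subterm with top symbol $f$ on the branch has a subterm of the form $g(*,\dots,*)$, possibly nullary. Let $R_0$ be the rule of $g$. Call *seeds* the proper terms of $X_{R_0}$. Define a map $\kappa$ that fixes seeds, sends terms containing no seed to $*$, and otherwise satisfies $\kappa(h(\vec v))=h(\kappa\vec v)$.

By induction, $\kappa$ maps the critical chase into $cl(X_{R_0})$. Indeed, consider an application with homomorphism $\pi$. If a frontier image contains a seed, then $\kappa\circ\pi$ is active and produces the image of the head. Otherwise the head is $X_{R_0}$, or its image lies in $I^*$. Finally, $\kappa$ preserves the branch down to the lowest $f$.

(2) A term created by a rule can occur as an argument only of predicates reachable from that rule. So the rules of the symbols between the highest and lowest $f$ lie on a closed walk, and hence on the unique ring $C$. Let $\kappa'$ send a term to $*$ unless its top symbol comes from $C$, in which case $\kappa'(h(\vec v))=h(\kappa'\vec v)$.

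A rule outside $C$ that produces a body predicate of $C$ is not reachable from $C$. Its atoms are therefore sent into $I^*$. By induction, $\kappa'$ maps all atoms produced by rules of $C$ into the critical chase of $C$. It preserves the branch between the highest and lowest $f$. $\square$

*Proof of Proposition 5(1):* Subsets of an $mfa_m$ set are $mfa_m$. Conversely, suppose that $\mathcal R$ is not $mfa_m$. Take $R_0$ from Lemma 2(1) and explore from one of its body predicates. Then $R_0$ is old. By Lemma 1(2), $cl(X_{R_0})$ is contained in the critical chase of $E$. Lemma 2(2), applied to $E$, gives the required ring. $\square$

*Proof of Proposition 5(2):* Let $C$ be a dangerous ring of length $\ell$ starting at $p$, and explore from $p$. By Lemma 1(1), $C\subseteq E$. Let $F=I^*\cup\{p(\tau_0)\}$, with the symbols of $\tau_0$ as constants. Let $J=cl(\{p(\tau_0)\})$, built by performing each active application once, with fresh nulls. Inactive applications are satisfied by $I^*$, so $J$ is a model of $F$ and $\mathcal R$.

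Every rule used to build $J$ is in $E$ by Lemma 1(2), and is reachable from $p$. If such a rule lay outside $C$ and had a predicate of $C$ in its head, then $E$ would have a second cycle. So the proper atoms of $J$ over the predicates of $C$ are $p(\tau_0)$ and those of the heads $H_1,H_2,\dots$ obtained by following the ring. Name the nulls of $H_j$ as $\langle j,z\rangle$. Then $H_{j+\ell}$ is $H_j$ with all birth times shifted by $\ell$.

Suppose that there is a finite universal model. The set $F\cup\bigcup_jH_j$ maps into it, and it maps into $J$. The composite homomorphism $\theta$ fixes constants and has a finite image. We show by induction that $\theta$ fixes every term of $H_j$.

Assume that $\theta$ fixes $\tau_{j-1}$. Let $\beta\in H_j$ contain a proper term $v$ fixed by $\theta$. Then $\theta(\beta)$ is a proper atom with the same predicate. It is therefore $\beta$ shifted by a multiple of $\ell$, a description that also covers $p(\tau_0)$. It has $v$ at the same position, so the shift is zero and $\theta(\beta)=\beta$.

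Since $a_j$ accepts $\tau_{j-1}$, some atom of $H_j$ contains a proper term of $\tau_{j-1}$, and is thus fixed. Since the head is single-piece, the argument spreads through shared nulls to all of $H_j$. In particular $\theta$ fixes $\tau_j$.

Each $\tau_j$ contains a symbol, so by (T1) infinitely many symbols are fixed. This contradicts the finiteness of the image. $\square$

### Proof of Proposition 6

Pad the atoms of $\mathcal R_0$ by repeating their last argument, so that distinct predicates get distinct arities. This does not affect the finiteness of the critical chase. Let $S$ consist of the shapes of $\mathcal R_0$ and, for each arity used, the copy shape $(x_1,\dots,x_r)\to(x_1,\dots,x_r)$. Take equal weights and $c=2|S|$.

Send each predicate of a used arity to the predicate of $\mathcal R_0$ with that arity, and each function symbol to its counterpart. This maps the derived atoms of the critical chase of $\mathcal R_n(c)$ into the critical chase of $\mathcal R_0$, preserving depth. So $\mathcal R_n(c)$ is skolem-finite whenever $\mathcal R_0$ is.

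Conversely, the copy rules of each arity a.a.s. form a digraph with an s.c.c. of at least $\eta n$ predicates [13]. All predicates of this s.c.c. hold of the same tuples in the chase. For every other shape, the number of rules with all predicates in these components is Poisson with mean tending to infinity. A.a.s. there is one such rule for each shape. Together with the copy rules, they reproduce the critical chase of $\mathcal R_0$. $\square$

### Proof of Proposition 7

All four properties pass to subsets, so Proposition 1 gives the upper bound. For convergence it suffices to show that, in a sparse set, every violation is witnessed by a ring, and then to apply Propositions 1 and 4.

For $mfa$, this is Proposition 5(1).

For $wa$, a cycle of $PG^F$ through an existential position follows a closed walk with word in $L_{\rm pos}$. Explore from its first predicate. By Lemma 1(1), the walk lies in $E$. It therefore goes around a ring, which violates $wa$.

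Finally, take an s.c.c. of the GRD that contains a cycle, and explore with $L_{\rm dep}$ from a body predicate of one of its rules. By Lemma 1(3), the s.c.c. lies in $E$. Its rules lie on a common closed walk, so they form the ring of $E$. Any violation of $aGRD$ or $wa^D$ takes place within such an s.c.c. $\square$

### Proof of Theorem 5

Besides $d,e,g$ from Example 2, there are six links:

- $m_1,m_2$, the two links of $s_2$;
- $o_4,o_5$, the links of $s_4,s_5$ with unary entry;
- $f_4,f_5$, the links of $s_4,s_5$ with binary entry.

Each link contributes a factor $t$. We repeatedly use $\sum_\ell{\rm tr}(\mathbf A^\ell)/\ell=-\log\det(I-\mathbf A)$, valid when $\mathbf A$ has spectral radius below 1.

*Termination.* By Example 2, the series for $\Delta$ is $-\log(1-2t)+\log(1-t)$. Theorems 1 and 2 give the last two rows.

*Weak-acyclicity.* No path of positions passes through $o_4$ or $o_5$, whose entry variables are not in the frontier. A ring violates $wa$ iff its word is a cyclic concatenation of the blocks $d,m_1,m_2,gf_4,e,gf_5$ that uses $e$ or $gf_5$. The transfer matrices on the two arities, with and without these last two blocks, are
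$$\begin{pmatrix}4t&t\\2t&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}3t&t\\t&0\end{pmatrix}.$$
The corresponding determinants are $1-4t-2t^2$ and $1-3t-t^2$. The language $L_{\rm pos}$ is thin while the first is positive. The series diverges from its positive root on.

*Dependencies.* The two-letter words outside $L_{\rm dep}$ are $gf_4$, and $e$ followed by $m_1,m_2,o_4$ or $o_5$. Classify the last link read as "other", $e$ or $g$. The transfer matrix is
$$t\begin{pmatrix}5&1&1\\1&1&1\\1&0&0\end{pmatrix},$$
with determinant $1-6t+3t^2$ after subtraction from $I$. This gives the row for $aGRD$ and the value of $c_{\rm dep}$.

A ring violates $wa^D$ iff it violates both $aGRD$ and $wa$. Excluding $o_4,o_5$ replaces 5 by 3 and gives the determinant $1-4t+t^2$. Among the remaining words, those satisfying $wa$ are the words over $\{d,m_1,m_2\}$, which give $1-3t$. Theorem 4 transfers the resulting quotient to $wa^U$.

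*Model-faithful acyclicity.* As in the proof of Proposition 3, a ring of length $\ell$ violating $mfa$ has a run in which a step of shape $s_3$ is followed by $\ell$ steps that accept their inputs. By Example 2, a step $g$ that accepts its input cannot be followed by another accepting step.

If the initial step is $e$, the word is therefore over $\{d,e\}$, and is dangerous. If it is $g$, the next link must be $f_5$, and the word is a rotation of $gf_5v$ with $v\in\{d,e\}^*$.

Conversely, each such ring violates $mfa$. Starting from the critical tuple, $g$ outputs $(*,f(*))$. The link $f_5$ keeps $f(*)$, the word $v$ keeps it as a subterm, and $g$ applies $f$ again.

These words contain exactly one $g$, so their rotations are distinct. They add $\sum_v t^{2+|v|}=t^2/(1-2t)$ to the series for $\Delta$. For $t\ge1/2$, the limit is 0 by Theorem 2. $\square$
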